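\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\nR}{\nabla\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Continuity in Lyapunov Step Size Control:\\ Sharp Rates at Corank One Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bensaid, Po\"ette and Turpault analyse adaptive optimizers through a continuous selection of the step sizes that satisfy a Lyapunov dissipation inequality. We determine how large such a selection can be, and how fast it can make the iterates converge. The setting is gradient descent and its rescaled versions, with the objective as Lyapunov function, near the unique minimizer of a coercive analytic function whose Hessian there has corank one. Let $a$ be the growth order at the minimizer and $b\le a$ the vanishing order along the kernel of the Hessian. If $b<a$, no sequence of continuous selections makes the distance to the minimizer decay faster than $n^{-3/(a-b)}$, from any nearby initial point outside a thin cusp. This rate is reached up to a logarithmic factor in every dimension. In the plane, for an Armijo constant $\lambda<1/2$, a single continuous selection reaches it exactly, and converges linearly if $b=a$. The obstruction is topological: in the plane, if $b<a$ and $\lambda<1/a$, a discontinuous selection lands on the minimizer in at most three iterations from every nearby point.
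\end{abstract}

\section{Introduction}

To minimize a non-convex function $\R$ on $\Rb^N$ with first order information, the basic tool is \textbf{gradient descent (GD)}. Many of its variants only change the length of the gradient. They are Euler schemes
\begin{equation*}
\theta_{n+1}=\theta_n+\eta_nF(\theta_n),\qquad F=-\omega\nR,
\end{equation*}
where $\omega$ is positive and continuous outside the set $\mathcal C_\R$ of critical points. Normalized and clipped gradients are of this form. So is \textbf{$p$-gradient descent (pGD)} \cite{WWJ}, for which $\omega=\|\nR\|^{-(p-2)/(p-1)}$.

In the Lyapunov control approach of Bensaid, Po\"ette and Turpault \cite{BPT}, each step must reproduce a fraction $\lambda\in\,]0,1[$ of the dissipation of a Lyapunov function $V$ along the flow of $F$. For $V=\R$ this is the Armijo condition \cite{Armijo} on the effective step $t=\eta\,\omega(\theta)$, which has to lie in
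\begin{equation}\label{I}
I(\theta)=\left\{t>0:\ \R(\theta-t\nR(\theta))\le\R(\theta)-\lambda t\|\nR(\theta)\|^2\right\}.
\end{equation}
We call these steps \emph{admissible}. The two algorithms of \cite{BPT} find one by dividing a first trial by a factor $f_1>1$ as often as needed. The first trial is fixed in LCR, and is a multiple of the previous step in LCM.

A \textbf{continuous selection} is a continuous map $s:\Rb^N\setminus\mathcal C_\R\to\Rb_+^*$ with $s(\theta)\in I(\theta)$. This notion does not depend on $\omega$. The Selection Theorem of \cite{BPT}, the main tool of that paper, states in our setting that for $\R\in\mathcal C^2$ there is a continuous selection with $]0,s(\theta)]\subset I(\theta)$. The view of the step size as a feedback law appears in \cite{KG}, and Truong \cite{Truong} built a smooth bounded selection for GD and used it as an optimizer.

The results of \cite{BPT} leave two questions. First, $I(\theta)$ need not be convex, so the proof replaces it by a short interval. Is anything lost, or could a better argument select continuously from all of $I(\theta)$? Second, the convergence rates are expressed through $\sum\eta_n$. For pGD with $p$ large, they give convergence in finite time provided that this sum diverges. What can be achieved in terms of the number of iterations?

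Long steps are known to help at degenerate minima. Davis, Drusvyatskiy and Jiang \cite{DDJ} obtain a nearly linear rate under fourth order growth by mixing short steps with Polyak steps, which are not required to be admissible; see also \cite{DD}. On the negative side, the recent lower bounds of \cite{MC,TFZH} concern schedules fixed in advance. The closest earlier idea is due to Jarre \cite{Jarre}: a polygonal path that descends along its whole length needs many segments in a curved valley. That argument does not apply to \eqref{I}, which only tests the end point of a step and so allows jumps over the walls of the valley.

\textbf{Our aim is to find the largest continuous selection, and the best rate that continuous selections can give, at an analytic minimum of corank one.} We assume throughout:
\begin{quote}
\textbf{(H)} $N\ge2$, $\R$ is real analytic and coercive, $\R(0)=0$, $\R>0$ elsewhere, and the kernel of $\nabla^2\R(0)$ is a line.
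\end{quote}
Let $a$ be the least exponent such that $\R(\theta)\ge c\|\theta\|^a$ near $0$ for some $c>0$. Let $b$ be the order of vanishing of $\R$ on the kernel. Both are even and $4\le b\le a$. The answer is governed by
\begin{equation*}
\gamma=\frac{a-b}{3}.
\end{equation*}
For instance, take $\R=x^6+(y-x^2)^2$ with $\lambda<1/6$, and start near the origin with $|x_0|\ge Cy_0^2$. The best possible decay of $\|\theta_n\|$ is $n^{-1/4}$ for bounded admissible steps and $n^{-3/2}$ for continuous selections, whereas a discontinuous selection gives $\theta_3=0$. That continuity can restrict a feedback law is a classical theme of control theory \cite{Sontag}. Here the restriction concerns the rate of convergence.

Section \ref{sec:valley} sets up coordinates adapted to the valley of $\R$. Section \ref{sec:selection} identifies the largest continuous selection up to a constant factor. Section \ref{sec:rates} proves the lower bound $n^{-1/\gamma}$ and shows that its exponent is optimal. Section \ref{sec:beyond} treats discontinuous rules: the three step policy in the plane, and a lower bound for randomized versions of LCR and LCM when $b=4<a$. The deterministic LCR and LCM are discontinuous rules, and we do not claim the lower bound for them in general.

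\section{The geometry of the valley}\label{sec:valley}

We work in a small sublevel set $\Omega=\{\R<\rho\}$, which is shrunk finitely many times. By (H), these sets form a basis of neighborhoods of $0$, and admissible steps do not leave them. The letters $c,C$ denote positive constants depending only on $\R$, $\lambda$ and parameters already fixed. We write $X\asymp Y$ for $cY\le X\le CY$, and $o(1)$ refers to $\theta\to0$. A run that reaches $0$ stays there.

Choose orthonormal coordinates $\theta=(x,y)\in\Rb\times\Rb^{N-1}$ in which the kernel is the $x$-axis. Then $H=\partial^2_{yy}\R(0)$ is positive definite, and the other blocks of the Hessian vanish at $0$. The equation $\partial_y\R=0$ defines an analytic curve $y=v(x)$ with $v(0)=v'(0)=0$, called the Morse ravine in \cite{DDJ}. We use the following notation.
\begin{itemize}
\item $\varphi(x)=\R(x,v(x))$ is the height of the floor of the valley, and $q=\sqrt{\R-\varphi}$.
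\item $P=\partial_x\R$, and $W=\partial_y\R-v'(x)P$ measures the part of the gradient that is not parallel to the ravine.
\item Since $\partial_yW(0)=H$, the equation $W=0$ defines a second analytic curve $y=u(x)$. The transverse coordinate is $z=y-u(x)$.
\item With $r=|x|$, the slope of the floor has order $g=r^{a-1}$, and its curvature is at most of order $\kappa=r^{b/2-2}$. For $x\neq 0$ we put
\begin{equation*}
T=(\kappa g)^{-2/3}=r^{2-a+\gamma},\qquad \zeta=g/\sqrt T.
\end{equation*}
\end{itemize}
These scales satisfy
\begin{equation}\label{scales}
gT=r^{1+\gamma},\qquad \kappa g^2=\zeta/T=gT^{-3/2},\qquad T\ge r^{-2}.
\end{equation}

\begin{lemma}[Valley coordinates]\label{lem:coord}
The integers $a,b$ are even, $4\le b\le a$, and near $0$:
\begin{enumerate}
\item $\varphi\asymp r^a$, $|\varphi'|\asymp g$, and $\varphi(x)-\varphi(x')\le Cg|x-x'|$ for all small $x'$.
\item $q\asymp\|y-v(x)\|\asymp\|\partial_y\R\|$ and $P=\varphi'(x)+O(\|\theta\|q)$.
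\item $u-v=O(r\kappa g)$, $u'-v'=O(\kappa g)$ and $u''=O(\kappa)$. If $b<a$, then $u$ vanishes at order exactly $b/2$.
\item $W=A(\theta)z$, where $A$ is continuous and $A=H+O(\|\theta\|)$.
\item $\R\asymp r^a+\|z\|^2$ and $\|\nR\|\asymp g+\|z\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point 2 follows from the strong convexity in $y$, the identity $\varphi'(x)=P(x,v(x))$ and the bound $\partial_yP=O(\|\theta\|)$.

The function $\varphi$ is analytic, positive for $x\ne0$, and $\varphi''(0)=0$. Its order is thus even and at least $4$. Since $\R=\varphi+q^2$, this order is $a$. For the last claim of point 1, if $|x'|\le r$ we use the mean value theorem. If $|x'|>r$ and $xx'\ge0$, the left side is negative. If $xx'<0$, it is at most $\varphi(x)\le Cgr\le Cg|x-x'|$.

As $\R(x,0)\asymp r^a+\|v(x)\|^2$, we have $b=\min(a,2\operatorname{ord}v)$. Hence $v=O(r^{b/2})$, and this order is exact if $b<a$. Next, $\|u-v\|\le C\|W(x,v(x))\|=C\|v'\varphi'\|=O(r\kappa g)$. These functions are analytic, so the estimates can be differentiated, which gives point 3.

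For point 4, take $A=\int_0^1\partial_yW(x,u(x)+\xi z)\,d\xi$. Finally, point 5 follows from $\|y-v\|=\|z\|+O(rg)$, from $\|\nR\|\asymp|P|+\|W\|$, and from points 2 and 4.
\end{proof}

A superscript $+$ marks a quantity evaluated at $\theta^+=\theta-t\nR(\theta)$. Since $y^+=y-tW-tv'P$, Taylor's formula for $u$ gives
\begin{equation}\label{step}
\begin{gathered}
x^+=x-tP,\qquad z^+=z-tW+E,\\
E=tP\,(u'-v')(x)-t^2P^2\int_0^1(1-\xi)\,u''(x-\xi tP)\,d\xi .
\end{gathered}
\end{equation}
As long as $r^+\le Cr$, Lemma \ref{lem:coord} yields
\begin{equation}\label{E}
\|E\|\le C\kappa\left(tg|P|+t^2P^2\right).
\end{equation}
By the usual descent lemma, for each fixed $\bar t<2(1-\lambda)/\|H\|$,
\begin{equation}\label{short}
]0,\bar t\,]\subset I(\theta)\quad\text{for $\theta$ close enough to }0.
\end{equation}
In particular $t_*=(1-\lambda)/\|H\|$ is admissible near $0$. In a \emph{tube} $\|z\|\le Kg$ with $K$ fixed, Lemma \ref{lem:coord}, \eqref{scales} and \eqref{E} give
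\begin{equation}\label{tube}
\begin{gathered}
P=\varphi'(x)(1+O(r)),\qquad\|\nR\|\asymp g,\\
\|E\|\le C\zeta t^2/T\quad\text{for }t_*\le t\le Cr^{2-a}.
\end{gathered}
\end{equation}

\section{The largest continuous selection}\label{sec:selection}

On $\Omega\setminus\{0\}$, define the continuous function
\begin{equation*}
\sigma(\theta)=\min\left\{T,\ g^2/\|z\|^2\right\},
\end{equation*}
with $\sigma=T$ when $z=0$ and $\sigma=0$ when $x=0$. The next result is a two-sided version of the Selection Theorem.

\begin{theorem}[Envelope of the continuous selections]\label{thm:envelope}
Assume (H) and let $\lambda\in\,]0,1[$. There are a neighborhood $\Omega$ of $0$ and $c,C>0$ such that for all $\theta\in\Omega\setminus\{0\}$:
\begin{enumerate}
\item $]0,c(1+\sigma(\theta))]\subset I(\theta)$;
\item every continuous selection satisfies $s(\theta)\le C(1+\sigma(\theta))$.
\end{enumerate}
\end{theorem}

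The second point is not a bound on $I(\theta)$ itself. Section \ref{sec:beyond} exhibits admissible steps of order $r^{2-a}$, which is much larger than $T$ when $b<a$. Such a step follows a chord: it leaves the valley and meets it again further on. Its length is dictated by the direction of the gradient, and this direction turns monotonically as $\theta$ crosses the valley. A continuous selection that uses a long chord would have to return to short steps on both sides. We will see that this contradicts the monotonicity.

We begin with the steps that are always admissible.

\begin{lemma}[Long admissible steps]\label{lem:long}
For every small enough $\eps>0$, we have $]0,\eps\sigma(\theta)]\subset I(\theta)$ near $0$. Moreover, if $t_*\le t\le\eps\sigma(\theta)$, then
\begin{equation}\label{long}
|x^+-x|\le C\eps r,\qquad\|E\|\le C\eps t\zeta,
\end{equation}
with $C$ independent of $\eps$.
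\end{lemma}

\begin{proof}
By \eqref{short} we may assume $t\ge t_*$. Take $\eps\le\min(1,t_*)$. Then $\|z\|\le g\sqrt{\eps/t}\le g$ and $t\le\eps T$, so \eqref{long} follows from \eqref{scales} and \eqref{tube}. By \eqref{step},
\begin{equation*}
\|z^+\|\le Ct\|z\|+C\eps t\zeta\le Cg\sqrt{\eps t}.
\end{equation*}
Hence $(q^+)^2\le C(\|z^+\|+rg)^2\le C(\eps+r)tg^2$. We also have
\begin{gather*}
\varphi(x)-\varphi(x^+)=t\varphi'(x)^2(1+O(\eps+r)),\\
\|\nR\|^2=P^2+\|W+v'P\|^2=\varphi'(x)^2(1+O(\eps+r)).
\end{gather*}
Therefore $\R-\R^+\ge(1-C(\eps+r))\,t\|\nR\|^2$. The factor exceeds $\lambda$ when $\eps$ and $r$ are small.
\end{proof}

\begin{remark}\label{rem:glue}
The continuous selections $s$ built below are defined near $0$ and satisfy $]0,s]\subset I$. The selection of \cite{BPT} has the same property, and so does any convex combination of the two. A cutoff function therefore extends ours to $\Rb^N\setminus\mathcal C_\R$ without changing them near $0$.
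\end{remark}

We now turn to necessary conditions. Away from the floor, a step must be paid for by a decrease of $q$. The resulting bound on its length is a transverse form of the classical \L ojasiewicz argument \cite{AMA}.

\begin{lemma}[Steps from the walls]\label{lem:walls}
There is $K\ge1$ such that, if $\theta\in\Omega\setminus\{0\}$, $\|z\|\ge Kg$ and $t\in I(\theta)$, then
\begin{equation*}
t\le C\qquad\text{and}\qquad t\|\nR\|\le C(q-q^+).
\end{equation*}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:coord}, $\varphi(x)-\varphi(x^+)\le Cgt\|\nR\|$ and $\|\nR\|\ge cKg$, with constants independent of $K$. For $K$ large, the first quantity is thus at most $\frac\lambda2t\|\nR\|^2$. Since $t$ is admissible,
\begin{equation*}
\tfrac\lambda2\,t\|\nR\|^2\le q^2-(q^+)^2\le\min\left\{q^2,\ 2q(q-q^+)\right\}.
\end{equation*}
Both claims follow from $q\le C\|\nR\|$.
\end{proof}

From now on $K$ is fixed, and \emph{the tube} is the set $\{x\ne0,\ \|z\|\le Kg\}$.

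\begin{lemma}[Steps from the floor]\label{lem:floor}
If $\theta\in\Omega$ lies in the tube, $t\in I(\theta)$ and $t\ge t_*$, then $t\le Cr^{2-a}$ and $\|z\|+\|z^+\|\le Cg\sqrt t$.
\end{lemma}

\begin{proof}
The inequality $\lambda t\|\nR\|^2\le\R\le Cr^a$ gives the bound on $t$, and hence $r^+\le Cr$. As $\R^+\le\R$, we have $(q^+)^2\le q^2+\varphi(x)-\varphi(x^+)\le Cg^2t$. It remains to use $\|z^+\|\le C(q^++rg)$.
\end{proof}

When $b<a$ we have $\|u''(x)\|\asymp\kappa$ for $x\neq0$, and we can define
\begin{equation*}
e=\frac{u''(x)}{\|u''(x)\|},\qquad\beta=\tfrac12\|u''(x)\|\varphi'(x)^2,\qquad\psi(\theta)=-\frac{\langle e,W(\theta)\rangle}{\beta}.
\end{equation*}
Roughly, $\psi$ is the step at which the gradient line meets the valley again.

\begin{lemma}[Chords must be aimed]\label{lem:aim}
Assume $b<a$. There is $M\ge1$ such that, for $\theta$ in the tube and close to $0$, every $t\in I(\theta)\cap[MT,4MT]$ satisfies
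\begin{equation*}
t/2\le\psi(\theta)\le3t/2.
\end{equation*}
\end{lemma}

\begin{proof}
For $M$ fixed we have $t|P|\le CMr^{1+\gamma}=o(r)$, since $\gamma>0$. Hence $u''(x-\xi tP)=u''(x)+o(\kappa)$ uniformly in $\xi\in[0,1]$. The first term of $E$ is $O(t\kappa g^2)=o(\beta t^2)$, because $\beta\asymp\kappa g^2$ and $t\to\infty$. Thus \eqref{step} gives
\begin{equation*}
\langle e,z^+-z\rangle=\beta t\psi-\beta t^2(1+o(1)).
\end{equation*}
We divide by $\beta t^2$, and use Lemma \ref{lem:floor} together with $\beta\asymp gT^{-3/2}$:
\begin{equation*}
|\psi/t-1|\le C(T/t)^{3/2}+o(1)\le CM^{-3/2}+o(1).
\end{equation*}
Here $C$ does not depend on $M$. Choose first $M$ large and then $r$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:envelope}]
The first point follows from \eqref{short} and Lemma \ref{lem:long}. Outside the tube, the second point is Lemma \ref{lem:walls}. So let $\theta$ lie in the tube, and assume $s(\theta)\ge t_*$, the other case being trivial.

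We first show that $s(\theta)\le CT$. If $b=a$, then $T=r^{2-a}$ and this is Lemma \ref{lem:floor}. If $b<a$, suppose that $s(\theta)>4MT$, and consider the line $\theta_\xi=\theta+\xi(0,e)$. The quantities $x$, $e$, $\beta$, $g$ and $T$ are constant along it. It meets the tube in a compact segment containing $\theta$, on which
\begin{equation*}
\frac{d}{d\xi}\psi(\theta_\xi)=-\frac{\langle e,\partial_yW(\theta_\xi)\,e\rangle}{\beta}<0,
\end{equation*}
because $\partial_yW=H+o(1)$. At both ends of the segment, Lemma \ref{lem:walls} gives $s\le C<MT$. By continuity of $s$, the segment contains points with parameters $\xi_1<0<\xi_2$ such that
\begin{equation*}
s(\theta_{\xi_1})=MT,\qquad s(\theta_{\xi_2})=4MT.
\end{equation*}
Lemma \ref{lem:aim} then gives $\psi(\theta_{\xi_1})\le\frac32MT<2MT\le\psi(\theta_{\xi_2})$. This is impossible, as $\psi$ decreases along the segment.

So $t=s(\theta)\le CT$ in both cases. By \eqref{step}, \eqref{tube} and Lemma \ref{lem:floor},
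\begin{equation*}
ct\|z\|\le t\|W\|\le\|z\|+\|z^+\|+C\zeta t^2/T\le Cg\sqrt t.
\end{equation*}
Hence $t\|z\|^2\le Cg^2$ as well, and $t\le C\sigma(\theta)$.
\end{proof}

\begin{remark}\label{rem:component}
Up to a constant factor, no continuous selection exceeds the component of $I(\theta)$ that touches $0$. At these minima, keeping only an interval of $I(\theta)$, as is done in \cite{BPT}, therefore costs no more than a constant factor, provided the interval is the one of Theorem \ref{thm:envelope}.
\end{remark}

\section{Convergence rates of continuous selections}\label{sec:rates}

We now study the iteration
\begin{equation}\label{iter}
\theta_{n+1}=\theta_n-s_n(\theta_n)\nR(\theta_n),
\end{equation}
where each $s_n$ is a continuous selection.

\subsection{The lower bound}

In the next theorem no modulus of continuity is imposed. The selection $s_n$ may even be chosen with full knowledge of $\R$ and of $\theta_0,\dots,\theta_n$.

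\begin{theorem}[Lower bound]\label{thm:lower}
Assume (H) with $b<a$, and let $\lambda\in\,]0,1[$. There are a neighborhood $\Omega$ of $0$ and $c,C>0$ with the following property. If $\theta_0\in\Omega\setminus\{0\}$ satisfies $|x_0|\ge C\|y_0\|^2$, then for every sequence of continuous selections and every $n\ge0$, the iterates \eqref{iter} satisfy
\begin{equation*}
\|\theta_n\|\ge c\left(|x_0|^{-\gamma}+n\right)^{-1/\gamma},\qquad
\R(\theta_n)\ge c\left(|x_0|^{-\gamma}+n\right)^{-a/\gamma}.
\end{equation*}
\end{theorem}

Near the floor, Theorem \ref{thm:envelope} limits the progress of $x$ to a multiple of $gT=r^{1+\gamma}$ per step. But $x$ also moves while the iterates come down the walls. To account for this, we measure progress by
\begin{equation*}
\Phi=r-L(r+q)q,
\end{equation*}
where the constant $L$ is given by the following lemma.

\begin{lemma}\label{lem:Phi}
There is $L>0$ such that for $\theta\in\Omega\setminus\{0\}$ and $t\in I(\theta)$:
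\begin{enumerate}
\item if $\|z\|\ge r^{a-2}$, then $\Phi^+\ge\Phi$;
\item if $\|z\|<r^{a-2}$, then $r\le2\Phi$ and $\Phi^+\ge\Phi-Cg(1+t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $g\le r\|z\|$, so Lemma \ref{lem:walls} applies once $r\le1/K$. Lemma \ref{lem:coord} gives $|P|\le C\|\theta\|\|\nR\|$ and $\|\theta\|\le C(r+q)$. Hence $q^+\le q$ and
\begin{equation*}
|r^+-r|\le t|P|\le L(r+q)(q-q^+)
\end{equation*}
for some constant $L$, which we now fix. Shrink $\Omega$ so that $Lq\le1$ on it. Then
\begin{equation*}
\Phi^+-\Phi=(r^+-r)(1-Lq^+)+L(r+q+q^+)(q-q^+)\ge0.
\end{equation*}

In the second case $q\le Cr^{a-2}\le Cr^2$. This gives $\Phi\ge r/2$, $|P|\le Cg$ and $\R\le Cr^a$. From $\R^+\le\R$ we deduce $r^++q^+\le Cr$ and $(q^+)^2\le q^2+Cg^2t$. Consequently
\begin{equation*}
(r^++q^+)q^+\le Cr\left(r^{a-2}+g\sqrt t\right)\le Cg(1+t).
\end{equation*}
We conclude with $r^+\ge r-Cgt$ and $r\ge\Phi$.
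\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\Phi_n=\Phi(\theta_n)$. Since $q^2\le C(\|y\|^2+r^4)$, the assumption on $\theta_0$, with a large enough constant, gives $\Phi_0\ge|x_0|/2>0$. In the second case of Lemma \ref{lem:Phi}, Theorem \ref{thm:envelope} gives $g(1+t)\le CgT=Cr^{1+\gamma}\le C\Phi^{1+\gamma}$. So in both cases, if $\Phi_n>0$,
\begin{equation*}
\Phi_{n+1}\ge\Phi_n\left(1-C\Phi_n^\gamma\right).
\end{equation*}
For $\Omega$ small we have $C\Phi_n^\gamma\le1/2$. Then $\Phi_{n+1}>0$ and $\Phi_{n+1}^{-\gamma}\le\Phi_n^{-\gamma}+C$. We sum these inequalities, and use $\|\theta_n\|\ge\Phi_n$ and $\R(\theta_n)\ge c\|\theta_n\|^a$.
\end{proof}

\begin{remark}
The excluded cusp has density zero at the origin. Some exception is needed: for $x^6+(y-x^2)^2$, a small constant step converges linearly on the $y$-axis. For bounded admissible steps, the same proof gives the familiar rate $n^{-1/(a-2)}$ as a lower bound.
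\end{remark}

\begin{example}[pGD]
By Lemma \ref{lem:coord}, $\|\nR\|\ge c\R^{1-1/a}$, and this exponent is optimal. For pGD, the estimates of \cite{BPT} are then exponential in $\sum\eta_n$ if $p=a$. If $p>a$, they give finite time convergence when $\sum\eta_n=\infty$. When $b<a$, Theorem \ref{thm:lower} shows that no continuous step size policy turns them into a rate better than $n^{-3/(a-b)}$, whatever the value of $p$.

In fact, for $p>a$ the sum is finite along these runs. With $\nu=(1-1/a)/(1-1/p)<1$, we have $\R(\theta_n)-\R(\theta_{n+1})\ge c\eta_n\R(\theta_n)^\nu$. Since $\R(\theta_n)>0$, this gives $\eta_n\le C\left(\R(\theta_n)^{1-\nu}-\R(\theta_{n+1})^{1-\nu}\right)$.
\end{example}

\begin{example}[A quartic least squares problem]
Let
\begin{equation*}
\R(w)=\sum_{i=1}^{N-1}(w_{i+1}-w_i^2)^2+w_N^4.
\end{equation*}
Assumption (H) holds, the kernel is the $w_1$-axis, and $b=4$. The inequalities $|w_N|\le\R^{1/4}$ and $w_i^2\le|w_{i+1}|+\R^{1/2}$ give $a\le2^{N+1}$. The curve $w_i=x^{2^{i-1}}$ shows that equality holds. Theorem \ref{thm:lower} bounds the values from below by a multiple of $n^{-3/(1-2^{1-N})}$. So no rate $n^{-3-\delta}$ with $\delta>0$ holds for continuous selections on all coercive quartic polynomials.
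\end{example}

\subsection{Selections that reach the bound}

\begin{theorem}[Optimality of the exponent]\label{thm:upper}
Assume (H).
\begin{enumerate}
\item Let $b<a$ and $\lambda\in\,]0,1[$. There is a sequence of continuous selections such that, for every $\theta_0$ near $0$ and $n\ge2$,
\begin{equation*}
\|\theta_n\|\le C\left(\frac{\log n}{n}\right)^{1/\gamma}.
\end{equation*}
\item Let $N=2$ and $\lambda<1/2$. There is one continuous selection $s$ such that, with $s_n=s$ and for every $\theta_0$ near $0$, we have $\|\theta_n\|\le Cn^{-1/\gamma}$ if $b<a$, and $\|\theta_n\|\le Ce^{-cn}$ if $b=a$.
\end{enumerate}
\end{theorem}

The first construction alternates blocks of short steps with single long steps, as in \cite{DDJ}. The second needs more care. A continuous rule must pass through intermediate step sizes, and an orbit could bounce between two points where it does so. We prevent this by treating the two walls differently. Both constructions use the curve $u$, and their purpose is to show that the lower bound is sharp.

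Call \emph{horn} the set $\{x\ne0,\ \|z\|<g\sqrt T\}$, and \emph{core} its subset $\{x\neq0,\ \|z\|\le\zeta\}$. Note that $g\sqrt T=r^{(a+\gamma)/2}$, and that $\sigma=T$ on the core.

\begin{lemma}\label{lem:productive}
Let $\eps$ be as in Lemma \ref{lem:long}, and let $\theta\neq0$ be close to $0$.
\begin{enumerate}
\item Suppose that $\theta$ is outside the horn and $t\ge t_*$ is admissible, or that $\theta$ is in the core and $t=\eps T$. Then the step is \emph{productive}, meaning that
\begin{equation}\label{prod}
\R^+\le\R-c\R^{1+\gamma/a}.
\end{equation}
\item If $\theta$ is in the horn and $t\le2/\|H\|$, then $r^+=r(1+O(r^2))$ and $\|E\|\le Cr^2\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:coord}, $\R^{1+\gamma/a}\le C(g^2T+\|z\|^2)$, while $\R-\R^+\ge ct(g^2+\|z\|^2)$ for admissible $t$. This gives \eqref{prod} in both situations.

In the horn, $|P|\le C(g+r\|z\|)\le Crg\sqrt T$, because $T\ge r^{-2}$. Since $g\sqrt T\le r^2$, we get $|x^+-x|\le Cr^3$. By \eqref{E} and \eqref{scales}, $\|E\|\le C\kappa r^2g^2T=Cr^2\zeta$.
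\end{proof}

The right side of \eqref{prod} is increasing in $\R$ near $0$. Hence \eqref{prod} also holds between the two ends of any block of admissible steps that contains a productive one. If $\gamma>0$, such a block increases $\R^{-\gamma/a}$ by at least a positive constant.

\begin{proof}[Proof of Theorem \ref{thm:upper}, point 1]
Block number $j\ge1$ consists of $m_j=\lceil C_0\log(j+1)\rceil$ steps of size $t_*$, followed by one step of size $\max(t_*,\eps\sigma)$. Both rules are continuous selections, by Lemma \ref{lem:long} and Remark \ref{rem:glue}. Let $X_j$ be the value of $\R^{-\gamma/a}$ at the start of block $j$. We claim that, for $C_0$ large, the block contains a productive step whenever $X_j\le j$.

This is clear if one of its steps starts outside the horn. Otherwise, at the start of the block we have $r\ge cj^{-1/\gamma}$, and so $\|z\|/\zeta\le T\le Cj^{a/\gamma}$. Since $\|\mathrm{Id}-t_*H\|<1$, Lemma \ref{lem:productive} and \eqref{step} give, for each short step,
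\begin{equation*}
\|z^+\|/\zeta^+\le\varrho\,\|z\|/\zeta+Cr^2
\end{equation*}
with a fixed $\varrho<1$. For $C_0$ large and $\Omega$ small, the $m_j$ short steps therefore lead into the core. The last step is then productive, which proves the claim.

The sequence $X_j$ is nondecreasing, and $X_{j+1}\ge X_j+c$ whenever $X_j\le j$. By induction $X_j\ge c'j$ for some $c'>0$. The first $j$ blocks take $O(j\log(j+1))$ iterations, and $\|\theta\|\le C\R^{1/a}$. This gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}, point 2]
Now $z$, $A$ and $H$ are scalars. Fix $\tau$ with $1<\tau<2(1-\lambda)$, and set
\begin{equation*}
s(\theta)=\begin{cases}
\max\left\{\tau/A,\ \eps g^2/z^2\right\}&\text{if }z>\zeta,\\[2pt]
\eps T&\text{if }|z|\le\zeta,\\[2pt]
\max\left\{1/A,\ \eps g^4/(Tz^4)\right\}&\text{if }z<-\zeta.
\end{cases}
\end{equation*}
On $x=0$, the number $\zeta$ and the second entries of the maxima are read as $0$. Since $T$ is large, the formulas agree on $|z|=\zeta$, so $s$ is continuous on $\Omega\setminus\{0\}$. Moreover $t_*\le s\le\max(\tau/A,\eps\sigma)$. Thus $]0,s]\subset I$ by \eqref{short} and Lemma \ref{lem:long}.

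By Lemma \ref{lem:productive}, the step is productive unless $\theta$ lies in the horn and outside the core. We split these remaining points into three types, and write $t=s(\theta)$. Below, $\eps$ is chosen small first, and then $\Omega$ is shrunk.

\emph{Type I: $z<-\zeta$ and $t>1/A$.} Then $t\le\eps\sigma$, and \eqref{long} gives $|E|\le tA\zeta/4$ and $\zeta^+\ge\zeta/2$. Hence
\begin{equation*}
z^+=(tA-1)|z|+E\ge\left(\tfrac34tA-1\right)\zeta\ge-\zeta/4\ge-\zeta^+.
\end{equation*}
So the next step is productive, or $\theta^+$ is of type II.

\emph{Type II: $z>\zeta$.} We have $z^+\le-(1-1/\tau)tAz+E$. If $t=\eps g^2/z^2$, then $|E|\le C\eps tz$ by \eqref{long}. If $t=\tau/A$, then $|E|\le Cr^2z$ by Lemma \ref{lem:productive}. In both cases $z^+\le-ctz$ and $r^+\asymp r$. The two lower bounds on $t$ give $(tz)^2\ge\eps\tau g^2/A$, so $z^+\le-cg^+$. It follows that $z^+<-\zeta^+$, and that the second entry of the maximum at $\theta^+$ is $O(1/T^+)$, which is less than $1/A(\theta^+)$. So the next step is productive, or $\theta^+$ is of type III.

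\emph{Type III: $z<-\zeta$ and $t=1/A$.} Then $z^+=E=O(r^2\zeta)$ by Lemma \ref{lem:productive}. So $\theta^+$ is in the core, and the next step is productive.

Among any four consecutive steps, one is therefore productive:
\begin{equation*}
\R(\theta_{n+4})\le\R(\theta_n)-c\R(\theta_n)^{1+\gamma/a}.
\end{equation*}
This gives $\R(\theta_n)\le Cn^{-a/\gamma}$ if $\gamma>0$, and geometric decay if $\gamma=0$. We conclude with $\|\theta\|\le C\R^{1/a}$.
\end{proof}

\begin{example}[Linear convergence in the plane]
Let $N=2$ and $\lambda<1/2$. Under (H), Theorems \ref{thm:lower} and \ref{thm:upper} show that \textbf{some continuous selection converges linearly from all nearby points if and only if $a=b$}. This is always the case when $a=4$, which is the growth condition of \cite{DDJ}. At the next order, the shape of the valley decides. For $x^6+y^2$ the rate is linear, while for $x^6+(y-x^2)^2$ the best rate is $n^{-3/2}$. These two functions differ by a polynomial change of variables, so the \L ojasiewicz exponent cannot detect the difference.
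\end{example}

\section{Discontinuous selections}\label{sec:beyond}

\subsection{Three steps suffice in the plane}

The next theorem shows that continuity cannot be dropped from Theorem \ref{thm:lower}. It also shows that finite time convergence is compatible with the dissipation inequality.

\begin{theorem}[Finite termination]\label{thm:finite}
Assume (H) with $N=2$ and $b<a$, and let $\lambda<1/a$. There is a selection of $I$ on a punctured neighborhood of $0$ whose iterates reach $0$ in at most three steps, from every point of that neighborhood.
\end{theorem}

\begin{proof}
Let $\chi(x)=r^{1/2}g$ and $\Sigma=\{|z|\le\chi(x)\}$. On $\Sigma\setminus\{0\}$ we have $x\ne0$ and $y/x=O(r)$. The function
\begin{equation*}
D=\partial_y\R-(y/x)P=Az+(v'-y/x)P=Az+O(rg)
\end{equation*}
is continuous there, and has the sign of $z$ where $|z|=\chi$. We construct the steps in reverse order.

\emph{The last step.} Let $\theta\in\Sigma\setminus\{0\}$ with $D(\theta)=0$. Then $\nR=(P/x)\theta$, so the step $t=x/P\asymp r^{2-a}$ leads to $0$. It is admissible, because $\lambda a<1$ and
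\begin{equation*}
\lambda t\|\nR\|^2=\lambda xP\left(1+y^2/x^2\right)=\lambda a\varphi(x)(1+O(r))\le\R(\theta).
\end{equation*}

\emph{The middle step.} Let $\theta\ne0$ with $|z|\ge8\chi$. As $\lambda<1/4$, all the steps $t\le3/(2H)$ are admissible by \eqref{short}. For these steps,
\begin{equation*}
z^+=(1-tH)z+O(\|\theta\|\|\nR\|),\qquad\chi(x^+)=\chi(x)+O(\|\theta\|\|\nR\|).
\end{equation*}
Both errors are $o(|z|)$, since $\|\theta\|\|\nR\|\le C(\|\theta\||z|+rg)$ and $rg=r^{1/2}\chi$. At $t=3/(2H)$, the number $z^+$ thus has the sign opposite to $z$, and $|z^+|>\chi(x^+)$. So a subsegment of the gradient line crosses $\Sigma$ from one side to the other. Either it contains $0$, or $D$ vanishes at one of its points. We step to such a point.

\emph{The first step.} Let $|z|<8\chi$. We look for a step $t_*\le t\le\eps\sigma$ with $|z^+|\ge g$. By Lemma \ref{lem:long}, it is admissible and $r^+\le2r$, so that $|z^+|\ge8\chi(x^+)$ for $r$ small.

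If $|z|\ge\zeta$, take $t=\eps g^2/z^2\ge\eps/(64r)$. By \eqref{long},
\begin{equation*}
|z^+|\ge(tA-1-C\eps t)|z|\ge ct|z|=cg\sqrt{\eps t}\ge g.
\end{equation*}
If $|z|<\zeta$, let $t=\eps T/2$. As a function of the step, $z^+$ has second derivative $-P^2u''(x^+)$. Since $b<a$, we obtain
\begin{equation*}
|z^+(2t)-2z^+(t)+z|\ge c\kappa g^2t^2\ge c\eps^2g\sqrt T.
\end{equation*}
As $T$ is large, one of the steps $t$ and $2t$ gives $|z^+|\ge g$.

So every nearby point can be sent to $0$ in at most three admissible steps. To define the selection, choose at each point the first step of a shortest such sequence.
\end{proof}

\subsection{Backtracking from a random first trial}

Backtracking is discontinuous, so it might in principle find the long chords. We show that it rarely does when its first trial is randomized. We treat the case $b=4<a$, in which the valley has non-zero curvature at the minimizer.

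\begin{proposition}[Randomized LCR and LCM]\label{prop:random}
Assume (H) with $b=4<a$, and let $\lambda\in\,]0,1[$ and $f_1>1$. At iteration $n$, accept the first admissible step among $\tilde t_nf_1^{U_n-j}$, $j=0,1,\dots$ Here $\tilde t_n>0$ is any measurable function of the past, and $U_n$ is uniform on $[0,1]$ and independent of the past. If $\theta_0\ne0$ is near $0$ and $\R(\theta_0)\le2\varphi(x_0)$, then
\begin{equation*}
\mathbb P\left(\min_{m\le n}\|\theta_m\|\le\tfrac12\|\theta_0\|\right)\le Cn\|\theta_0\|^\gamma,
\end{equation*}
where $C$ depends only on $\R$, $\lambda$ and $f_1$.
\end{proposition}

\begin{proof}
We first show that the Lebesgue measure of $I(\theta)$ is at most $CT$ when $x\neq0$. Outside the tube this follows from Lemma \ref{lem:walls}. In the tube, let $e_0=u''(0)/\|u''(0)\|$ and $h(t)=\langle e_0,z^+(t)\rangle$. For $t\le Cr^{2-a}$ we have $h''(t)=-P^2\langle e_0,u''(x^+)\rangle\le-cg^2$. Hence the function
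\begin{equation*}
G(t)=\frac{h(t)-h(0)}{t}=\int_0^1h'(\xi t)\,d\xi
\end{equation*}
satisfies $G'\le-cg^2$ on this range. By Lemma \ref{lem:floor}, every admissible $t\ge T$ lies in the range and satisfies $|G(t)|\le Cg/\sqrt T$. These steps thus lie in an interval of length $C/(g\sqrt T)$. As $\kappa=1$, this length equals $CT$.

The accepted step $t_n$ is at most the sum of all the admissible trials. A change of variables then gives
\begin{equation*}
\mathbb E[t_n\mid\text{past}]\le\sum_{j\ge0}\int_0^1\tilde t_nf_1^{\xi-j}\,\mathbf 1_{I(\theta_n)}\big(\tilde t_nf_1^{\xi-j}\big)\,d\xi\le\frac{|I(\theta_n)|}{\log f_1}.
\end{equation*}
Since $\R$ decreases, $|x_n|\le C|x_0|$ for all $n$. By Lemma \ref{lem:Phi} and \eqref{scales}, the positive part of $\Phi_n-\Phi_{n+1}$ has expectation at most $C|x_0|^{1+\gamma}$. Finally, $\Phi_0$ and $\|\theta_0\|$ are both $|x_0|(1+o(1))$, and $\Phi_m\le\|\theta_m\|$. On the event in the statement, the first $n$ positive parts thus add up to at least $|x_0|/3$. Markov's inequality concludes the proof.
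\end{proof}

Since $\tilde t_n$ is arbitrary, this covers LCR and LCM with a randomized first trial, for GD and for every pGD. With probability at least $1/2$, they need at least $c\|\theta_0\|^{-\gamma}$ iterations to halve the distance to the minimizer. This is the time scale of Theorem \ref{thm:lower}.

\section{Conclusion}

For gradient directions at an analytic minimum of corank one, we have determined the largest continuous selection of admissible steps up to a constant factor. When $b<a$, the best exponent that continuous selections can give is $3/(a-b)$, and rescaling the gradient does not change it. In the plane, with $\lambda<1/a$, the remaining admissible steps are enough to finish in three iterations. So the non-convexity of $I(\theta)$, which appears in \cite{BPT} as a technical obstacle, can separate a polynomial rate from finite termination.

We leave the following questions open.
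\begin{itemize}
\item Do the deterministic LCR and LCM obey a lower bound of order $n^{-1/\gamma}$ for almost every nearby initial point, for every rescaling of the gradient?
\item When $N\ge3$ or $\lambda\ge1/2$, can a single continuous selection reach $n^{-1/\gamma}$ from every nearby point?
\item Which invariant replaces $a-b$ when the Hessian has a larger kernel?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{WWJ} A. Wibisono, A. C. Wilson, M. I. Jordan. A variational perspective on accelerated methods in optimization. \emph{Proc. Natl. Acad. Sci. USA} 113 (2016).

\bibitem{BPT} B. Bensaid, G. Po\"ette, R. Turpault. An abstract Lyapunov control optimizer: local stabilization and global convergence. arXiv:2407.01019 (2024).

\bibitem{Armijo} L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. \emph{Pacific J. Math.} 16 (1966).

\bibitem{KG} I. Karafyllis, L. Gr\"une. Feedback stabilization methods for the numerical solution of systems of ordinary differential equations. arXiv:0811.0061 (2008).

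\bibitem{Truong} T. T. Truong. Convergence to minima for the continuous version of backtracking gradient descent. arXiv:1911.04221 (2019).

\bibitem{DDJ} D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. \emph{Math. Program.} (2025). arXiv:2409.19791.

\bibitem{DD} D. Davis, D. Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393 (2026).

\bibitem{MC} J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418 (2026).

\bibitem{TFZH} C.-E. Tsai, I. Fatkhullin, L. Zhang, N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053 (2026).

\bibitem{Jarre} F. Jarre. On Nesterov's smooth Chebyshev--Rosenbrock function. \emph{Optim. Methods Softw.} 28 (2013).

\bibitem{Sontag} E. D. Sontag. Stability and stabilization: discontinuities and the effect of disturbances. arXiv:math/9902026 (1999).

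\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005).

\end{thebibliography}

\end{document}
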